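# DriftCliP: Clipping without the Noise Penalty for Private Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Private gradient methods clip each user's gradient and add noise proportional to the clipping threshold. The analysis of AdaCliP shows that clipping at most a fraction $\gamma$ of the gradients costs noise proportional to $(\sum_i s_i)^2/\gamma$, where $s_i$ is the standard deviation of coordinate $i$. With $N$ users, this trade-off gives a bound of order $N^{-2/3}$ on the squared gradient norm, and later clipping geometries keep that exponent. We propose DriftCliP, which removes the factor $1/\gamma$ when the users' losses are smooth by refreshing the noise in each coordinate at its own rate. For nonconvex objectives it attains a dimension-free bound of order $N^{-1}$, with no bound on the gradients and no oracle for their mean. We prove that no private algorithm has a better exponent.

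## 1 Introduction

Models trained on user data can leak that data, and differential privacy is the standard protection. The usual way to obtain it is to clip the users' gradients and add Gaussian noise at every step [2]. A small threshold biases the gradient, while a large one requires more noise.

Pichapati, Suresh, Yu, Reddi and Kumar [1] found the best coordinate-wise thresholds for a given clipping rate, and proved a convergence bound for the resulting method, AdaCliP. Their bound has a clipping term proportional to the rate $\gamma$ and a noise term proportional to $1/\gamma$. Later work improved the shape of the clipping region [3, 4] but kept this trade-off.

We show that the trade-off can be avoided by treating the rounds jointly. If a user's loss is smooth, that user's gradient drifts slowly, so a wide threshold does not have to be paid for afresh in every round. Our method, DriftCliP, has the noise term that AdaCliP would have at $\gamma=1$. The clipping term is replaced by the cost of estimating a single mean, which every algorithm must pay. The method also finds its own clipping center, whereas the analysis in [1] assumes that the true mean gradient is supplied.

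Section 2 reviews earlier work and Section 3 explains the idea in one dimension. Section 4 gives the noise bound (Theorem 1), the convergence bound (Theorem 2) and lower bounds (Theorem 3). Section 5 states the algorithm.

**Notation.** We write $\|u\|$ for the Euclidean norm, $\|u\|_p=(\sum_i|u_i|^p)^{1/p}$ for $p>0$, and $u_I$ for the restriction of $u$ to the coordinates in $I$. Products of vectors are element-wise. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only. Throughout, $0<\epsilon\le1$, $0<\delta<1$, and
$$n=\frac{N\epsilon}{\sqrt{\log(4/\delta)}},\qquad N\ge \frac{70\log(4/\delta)}{\epsilon}.$$

## 2 Differential privacy for gradient methods

### 2.1 Differential privacy

Two datasets of $N$ users are adjacent if one user's data is replaced. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if
$$\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$$
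for all adjacent $D,D'$ and all output sets $O$.

User $k$ holds a differentiable loss $f_k$ on $\mathbb R^d$. The objective $f=\frac1N\sum_k f_k$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz. A public starting point satisfies $f(\theta^0)-\inf f\le\Delta$. We seek a private $\hat\theta$ with small $\mathbb E\|\nabla f(\hat\theta)\|^2$.

### 2.2 Adaptive clipping

AdaCliP clips $w=(g-a)/b$ to unit norm, adds noise of scale $\sigma$, and transforms back. Let $s$ be the vector of coordinate standard deviations of $g$. Theorem 1 of [1] says that the least noise subject to $\mathbb E\|w\|^2\le\gamma$ is $\sigma^2\|s\|_1^2/\gamma$.

Suppose that $s$ is constant in time, the gradients have norm at most $G$ and variance at most $\sigma_g^2$, and $a$ is the true mean. Theorem 2 of [1] then bounds the average squared gradient norm over $T$ steps by
$$\frac{2\Delta}{\eta T}+3L\eta\sigma_g^2+6G^2\gamma+\frac{L\eta\sigma^2\|s\|_1^2}{\gamma}.\tag{1}$$
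The accountant of [2] prescribes $\sigma^2\gtrsim T/n^2$. Multiplying the first, third and fourth terms shows that no choice of $\eta,T,\gamma$ brings (1) below the order
$$(L\Delta)^{1/3}\big(G\|s\|_1/n\big)^{2/3}.\tag{2}$$

GeoClip [3] uses a full matrix transformation and replaces $\|s\|_1$ by $\operatorname{tr}\Sigma^{1/2}$, where $\Sigma$ is the gradient covariance. Curvature-aware clipping [4] optimizes a related bias bound. Both analyses lead to the exponent $2/3$, as does the second-moment analysis of ordinary clipping by Das et al. [5].

Anisotropic noise has also been studied for convex optimization [6] and mean estimation [7, 8]. We take a bound $s$ to be public. Without knowledge of the covariance, dimension-free guarantees can fail even for Gaussian means [9].

### 2.3 Methods based on gradient differences

When every $f_k$ is smooth, differences of gradients have small sensitivity. This idea underlies [10–13]. For $G$-Lipschitz losses, Arora et al. [11] obtain
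$$\big(L\Delta Gd/n^2\big)^{2/3}+G^2d/n^2.\tag{3}$$
This decays quickly in $N$ but depends on the dimension and on the largest possible gradient. Error-feedback methods [14, 15] use smoothness to avoid $G$. Their noise terms grow with $d$ and do not shrink with the gradient variance.

We build on these ideas and on several other known tools:

- Our noise recursion is recursive momentum [16], used privately in [10], with a coordinate-dependent rate. It is also a discrete form of Gaussian-process noise for functions [17].
- The center is a smoothed Huber estimator [18]; see [19] for a private use of such estimators.
- We check its stability by propose-test-release [20] with truncated Laplace noise [21].
- The lower bounds combine fingerprinting [22, 23] with the usual rare-outlier construction [24, 25].

The new steps are the joint choice of thresholds, noise levels and refresh rates, and a dimension-free bound on how quickly one user's influence on the center can change.

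## 3 Motivation for DriftCliP

This section is informal. Consider one coordinate with standard deviation at most $s$ and threshold $b=s/\sqrt\gamma$. If a fraction $\gamma/4$ of the users have gradient $2b$ and the rest have gradient $0$, clipping causes squared bias of order $\gamma s^2$. Small bias therefore requires a wide threshold.

With independent noise of variance $v$, a user at the threshold incurs privacy cost proportional to $Tb^2/v=Ts^2/(\gamma v)$. This is the source of the factor $1/\gamma$.

Now let the noise keep its variance $v$ but forget its past at rate $\lambda$. A user who stays at the threshold then costs only about $(1+T\lambda)b^2/v$. Choosing $\lambda=\gamma$ cancels $1/\gamma$ in every round except the first. Slowly changing noise gives less protection to users whose gradients change quickly, but smoothness limits how quickly they can change. What remains is to balance these effects across coordinates and to find the center without paying for the dimension.

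## 4 Theoretical analysis

### 4.1 General framework

In round $t=0,\dots,T-1$, user $k$ holds a vector $g_k^t\in\mathbb R^d$. It is a function of that user's data and of the earlier noisy estimates $\tilde g^0,\dots,\tilde g^{t-1}$. We want to estimate $m^t=\frac1N\sum_kg_k^t$.

Partition the coordinates into blocks, and let $s\in(0,\infty)^d$ be constant on each block. For accuracy, but not for privacy, we assume
$$\frac1N\sum_k\|(g_k^t-m^t)_I\|^2\le\|s_I\|^2\quad\text{for every block } I\text{ and round }t.\tag{V}$$
Singleton blocks give the coordinate-wise variances of [1]. A single block with $s_i=\sigma_g/\sqrt d$ gives the ordinary bounded-variance assumption.

We also use a drift bound $\kappa\in(0,\infty]$:
$$\|g_k^t-g_k^{t-1}\|\le\kappa\quad\text{for every possible user and history}.\tag{D}$$
This can always be enforced by moving each user's stored vector at most a distance $\kappa$ toward its new value. Doing so changes nothing when the bound already holds.

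**The center.** Define the soft clipping map
$$\Psi(x)=\begin{cases}x,&\|x\|\le1,\\ \big(2-1/\|x\|\big)\,x/\|x\|,&\|x\|>1.\end{cases}$$
For points $x=(x_1,\dots,x_N)$, let $\mu(x)$ be the unique solution of $\sum_k\Psi(x_k-\mu)=0$. Let $\operatorname{out}(x)$ be the least number of points left outside a closed ball of radius $1/4$.

The parameters are thresholds $b_i>0$, noise variances $v_i>0$ and refresh rates $\lambda_i\in(0,1]$, all constant on blocks. For each block, set
$$x^{t,I}=\big((g^t_k)_I/\|b_I\|\big)_{k\le N},\qquad a_I^t=\|b_I\|\,\mu(x^{t,I}).\tag{4}$$

**The noise.** With independent $\xi^t\sim\mathcal N(0,I_d)$, set
$$Z^0=\sqrt v\,\xi^0,\qquad Z^t=(1-\lambda)Z^{t-1}+\sqrt{v\lambda(2-\lambda)}\;\xi^t,\qquad \tilde g^t=a^t+Z^t.\tag{5}$$
Each $Z_i^t$ has variance $v_i$.

**The test.** The estimates are used internally until the last round. Then let $K=\max_{t,I}\operatorname{out}(x^{t,I})$, and draw $Y$ with density proportional to $e^{-\epsilon|y|/2}$ on $[-0.03N,\,0.03N]$. Publish all the estimates if
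$$K+Y\le0.07N,\tag{6}$$
and publish $\perp$ otherwise.

The following two lemmas are proved in Appendix B. Part (iii) of the first says that a user's influence on the center drifts as slowly as the gradients do.

**Lemma 1.** *Let $x_1,\dots,x_N$ lie in a Euclidean space of any dimension, with $N\ge10$.*

*(i) If they have mean $m$ and $\tau^2=\frac1N\sum_k\|x_k-m\|^2\le1/400$, then $\operatorname{out}(x)\le N/25$ and $\|\mu(x)-m\|\le\tau^2$.*

*(ii) Let $x'$ be $x$ with $x_1$ replaced by an arbitrary point $x_0$. If $\operatorname{out}(x)\le N/10$, then $\|\mu(x')-\mu(x)\|\le5/N$.*

*(iii) If $(x,x')$ and $(y,y')$ are two pairs as in (ii), then*
$$\big\|(\mu(x')-\mu(x))-(\mu(y')-\mu(y))\big\|\le\frac{75}N\sum_{k=0}^N\pi_k\|x_k-y_k\|,$$
*where $\pi$ is a probability vector depending only on $N$.*

**Lemma 2.** *Under (D), the mechanism (4)–(6) is $(\epsilon,\delta)$-private whenever*
$$\mathcal C:=\sum_{i=1}^d\frac{(1+T\lambda_i)\,b_i^2}{v_i}+\max_{i:\lambda_i<1}\frac{T\kappa^2}{\lambda_iv_i}\le\Big(\frac n{425}\Big)^2.$$
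*The maximum over an empty set is zero.*

We now choose the parameters.

**Theorem 1.** *Assume (D), and let $V=T\|s\|_1^2/n^2$. There are $b,v,\lambda$, depending only on $s,\kappa,T,n$, for which the mechanism is $(\epsilon,\delta)$-private and the following holds. Under (V), it passes the test with probability one, and for every $t$,*
$$\mathbb E\|\tilde g^t-m^t\|^2\lesssim V+\min\left\{(\kappa V)^{2/3}+\frac{\|s\|_{4/3}^2}{n},\ \ \frac{\sqrt T\,\|s\|_{4/3}^2}{n}\right\}.\tag{7}$$

*Proof.* For $\alpha>0$ and $\omega\in(0,\infty]$, set
$$v_i=\frac{\alpha^2}2\left(\frac{s_i}{\|s\|_1}+\frac{s_i^{4/3}}{\sum_js_j^{4/3}}\right),\quad b_i=20s_i\max\Big\{1,\frac{s_i}{\sqrt{v_i}}\Big\},\quad\lambda_i=\min\Big\{1,\frac\omega{v_i}\Big\}.\tag{8}$$
Then $\sum_iv_i=\alpha^2$. Since $b\ge20s$, Lemma 1(i) applies to every block under (V). It gives $K\le0.04N$, so the test passes. It also gives
$$\|a^t-m^t\|^2\le\sum_I\frac{\|s_I\|^4}{\|b_I\|^2}=\sum_i\frac{s_i^4}{b_i^2}\le\frac{\alpha^2}{400}.$$
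By the triangle inequality in $L^2$, we have $\mathbb E\|\tilde g^t-m^t\|^2\le(\alpha+\alpha/20)^2\le2\alpha^2$.

It remains to choose $\alpha$ so that Lemma 2 applies. Bounding $v_i$ below by one of its two summands gives
$$\sum_i\frac{s_i^2}{v_i}\le\frac{2\|s\|_1^2}{\alpha^2},\qquad\sum_i\frac{s_i^4}{v_i^2}\le\frac{4\|s\|_{4/3}^4}{\alpha^4},\qquad\sum_i\frac{s_i^4}{v_i^3}\le\frac{8\|s\|_1^4}{\alpha^6}.$$
Also $b_i^2\le400(s_i^2+s_i^4/v_i)$.

For finite $\kappa$, take $\omega=\kappa\alpha^3/\|s\|_1^2$. Use $\lambda_i\le1$ on the first part of $b_i^2$ and $\lambda_i\le\omega/v_i$ on the second. This yields
$$\begin{aligned}\mathcal C&\le400\Big[(1+T)\sum_i\frac{s_i^2}{v_i}+\sum_i\frac{s_i^4}{v_i^2}+T\omega\sum_i\frac{s_i^4}{v_i^3}\Big]+\frac{T\kappa^2}\omega\\&\lesssim\frac{T\|s\|_1^2}{\alpha^2}+\frac{\|s\|_{4/3}^4}{\alpha^4}+\frac{T\kappa\|s\|_1^2}{\alpha^3}.\end{aligned}$$
Thus $\mathcal C\le(n/425)^2$ when $\alpha^2$ is a large enough constant times $V+\|s\|_{4/3}^2/n+(\kappa V)^{2/3}$.

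Alternatively, take $\omega=\infty$, so that every $\lambda_i=1$. Then
$$\mathcal C\lesssim T\|s\|_1^2/\alpha^2+T\|s\|_{4/3}^4/\alpha^4,$$
and a large enough constant times $V+\sqrt T\|s\|_{4/3}^2/n$ suffices for $\alpha^2$. Use the better of the two choices. $\square$

At the same privacy level, AdaCliP adds noise of order $V/\gamma$ and has its clipping bias in addition. Since $(\kappa V)^{2/3}\le\kappa^2+V$, Theorem 1 bounds bias and noise together by
$$O\big(V+\kappa^2+\|s\|_{4/3}^2/n\big).\tag{9}$$
In gradient descent, $\kappa^2$ will have the same order as the optimization error that is present without privacy.

### 4.2 Convergence analysis

DriftCliP feeds these estimates to normalized gradient descent. We say that the losses satisfy (V) if the vectors $\nabla f_k(\theta)$ satisfy it at every $\theta$. The next theorem is proved in Appendix A.

**Theorem 2.** *In each case below, DriftCliP has a parameter choice that is $(\epsilon,\delta)$-private for arbitrary losses and gives the stated guarantee.*

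*(a) If (V) holds and every $f_k$ is $L$-smooth, then for every $T\ge1$,*
$$\mathbb E\|\nabla f(\hat\theta)\|^2\lesssim\underbrace{\frac{L\Delta}T}_{\text{optimization}}+\underbrace{\frac{T\|s\|_1^2}{n^2}}_{\text{noise, without }1/\gamma}+\underbrace{\frac{\|s\|_{4/3}^2}n}_{\text{one mean estimate}}.$$
*With the number of steps tuned,*
$$\mathbb E\|\nabla f(\hat\theta)\|^2\lesssim\frac{\sqrt{L\Delta}\,\|s\|_1+\|s\|_{4/3}^2}{n}.\tag{10}$$

*(b) If (V) holds and only $f$ is assumed $L$-smooth, then*
$$\mathbb E\|\nabla f(\hat\theta)\|^2\lesssim\frac{\sqrt{L\Delta}\,\|s\|_1}n+(L\Delta)^{1/3}\Big(\frac{\|s\|_{4/3}^2}n\Big)^{2/3}.$$

*(c) Suppose every $f_k$ is $L$-smooth and $\|(\nabla f_k(\theta)-\nabla f(\theta))_I\|\le\|r_I\|$ for all $k,\theta,I$, where $r$ is public, positive and constant on blocks. Then*
$$\mathbb E\|\nabla f(\hat\theta)\|^2\lesssim\Big(\frac{L\Delta\,\|r\|_{2/3}}{n^2}\Big)^{2/3}+\frac{\|r\|_1^2}{n^2}.$$

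Part (a) is the main result. It improves the exponent in (2) from $2/3$ to $1$, and it needs neither $G$ nor the mean oracle. If a public matrix $\Sigma$ bounds the gradient covariance, working in its eigenbasis turns $\|s\|_1$ into $\operatorname{tr}\Sigma^{1/2}$. The same improvement therefore applies to the bound of [3].

Part (b) uses only the smoothness assumed in [1]. When $s$ is the vector of standard deviations, Hölder's inequality gives $\|s\|_{4/3}^2\le\|s\|_1\|s\|_2\le G\|s\|_1$. For $\gamma\le1$, the first and fourth terms of (1) already sum to at least the order $\sqrt{L\Delta}\|s\|_1/n$. So (b) is at least as good as (1), up to constants, without the oracle.

Part (c) recovers (3) with one block and $r_i=2G/\sqrt d$. For a decaying profile, such as $r_i=i^{-2}$, it removes the dimension from that bound.

### 4.3 Lower bounds on regression

We now show that the rate in (10) is needed already for the regression losses $f_k(\theta)=\frac L2\|\theta\|^2-\langle x_k,\theta\rangle$. The proof is in Appendix C.

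**Theorem 3.** *Let $\delta\le1/(8N)$ and $s_1\ge\dots\ge s_d$.*

*(a) For every $(\epsilon,\delta)$-private algorithm, there are regression losses satisfying (V) and $f(0)-\inf f\le\Delta$ for which*
$$\mathbb E\|\nabla f(\hat\theta)\|^2\gtrsim\min\Big\{L\Delta,\ \frac1{N\epsilon}\sum_{i\le\min\{d,(N\epsilon)^2\}}\sqrt i\,s_i^2\Big\}.$$

*(b) Let $j\le d$ and $R_*=\big(T\kappa/(s_j\,j^{1/4}\sqrt{N\epsilon})\big)^{4/3}$. Suppose $1\le R_*\le\min\{T,(N\epsilon)^2/j\}$. For every $(\epsilon,\delta)$-private mechanism that outputs estimates $\tilde g^0,\dots,\tilde g^{T-1}$, there are vectors satisfying (V) and (D) for which*
$$\frac1T\sum_t\mathbb E\|\tilde g^t-m^t\|^2\gtrsim\Big(\frac{\kappa T(js_j)^2}{(N\epsilon)^2}\Big)^{2/3}.$$

Hölder's inequality gives $\|s\|_{4/3}^2\le\sqrt{1+\log d}\,\sum_i\sqrt i\,s_i^2$. Hence, when $d\le(N\epsilon)^2$, the second term of (10) is necessary up to logarithms, unless it exceeds the trivial bound of order $L\Delta$.

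Under ordinary bounded variance there is no loss of $\log d$. If $d\le(N\epsilon)^2$ and $L\Delta\ge\sigma_g^2\sqrt d/(N\epsilon)$, the minimax value $\mathcal R$ of $\mathbb E\|\nabla f(\hat\theta)\|^2$ over $L$-smooth losses satisfies
$$\frac{\sigma_g^2\sqrt d}{N\epsilon}\ \lesssim\ \mathcal R\ \lesssim\ \Big(1+\frac{\sqrt{L\Delta}}{\sigma_g}\Big)\frac{\sigma_g^2\sqrt{d\log(4/\delta)}}{N\epsilon}.$$
This determines the dependence on $N$, $\epsilon$ and $d$, up to the factor $\sqrt{\log(4/\delta)}$.

Finally, $\max_jjs_j\ge\|s\|_1/(1+\log d)$. So part (b) matches the term $(\kappa V)^{2/3}$ of Theorem 1 up to logarithms whenever the maximizing $j$ meets its range condition. Part (b) concerns releasing all the means. It is not a lower bound for optimization.

## 5 DriftCliP

**Algorithm 1 (DriftCliP).** The inputs are $\theta^0,L,\Delta,T$, the blocks, the vectors $b,v,\lambda$, and the drift bound $\kappa$.

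1. Set $\eta=\sqrt{\Delta/(LT)}$.
2. For $t=0,\dots,T-1$:
   - If $t=0$, set $g_k^0=\nabla f_k(\theta^0)$. Otherwise, let $g_k^t$ be the projection of $\nabla f_k(\theta^t)$ onto the ball of radius $\kappa$ around $g_k^{t-1}$.
   - Compute $a^t$ by (4) and $\tilde g^t$ by (5).
   - Set $\theta^{t+1}=\theta^t-\eta\,\tilde g^t/\|\tilde g^t\|$, with $0/0=0$.
3. If test (6) fails, return $\theta^0$.
4. Otherwise, let $\Gamma=\frac1T\sum_t\|\tilde g^t\|$. Return $\theta^t$ for a uniformly random $t$ among those with $\|\tilde g^t\|\le2\Gamma$.

We use $\kappa=L\eta$ in cases (a) and (c), and $\kappa=\infty$ in case (b). Each round evaluates all $N$ gradients and solves one smooth convex problem per block.

Equation (5) can be rewritten as
$$\tilde g^t=(1-\lambda)\tilde g^{t-1}+\lambda a^t+(1-\lambda)(a^t-a^{t-1})+\text{fresh noise}.$$
The experiments in [1] found no gain from momentum. There, momentum post-processes gradients that have already been privatized, so the noise calibration is unchanged. Here the recursion is part of the mechanism, and it lowers the sensitivity to which the noise is calibrated.

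## 6 Conclusion

For smooth losses, coordinate-wise refresh rates remove the factor $1/\gamma$ from the noise bound of AdaCliP. The resulting convergence bound is dimension-free and has the optimal exponent in $N\epsilon$.

The improved exponent uses smoothness of each loss, which [1] does not assume. Our analysis also uses full batches and a fixed public variance bound. We have not optimized the constants or run experiments. We leave open the optimal dependence on $L\Delta$ in (10).

## Appendix A: DriftCliP convergence analysis

*Proof of Theorem 2.* The projection in Algorithm 1 enforces (D) for arbitrary losses. The returned point is a post-processing of the output of (4)–(6). Privacy therefore follows whenever the parameters satisfy Lemma 2.

Under the hypotheses of each case, the projection never acts, so $m^t=\nabla f(\theta^t)$. The parameter choices below also make the test pass with probability one.

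Let $e^t=\tilde g^t-\nabla f(\theta^t)$ and $E=\frac1T\sum_t\|e^t\|^2$. Smoothness gives
$$f(\theta^{t+1})\le f(\theta^t)-\eta\|\tilde g^t\|+\eta\|e^t\|+L\eta^2/2.$$
Summing over $t$ shows that, on every run,
$$\Gamma\le\frac{\Delta}{\eta T}+\frac{L\eta}2+\sqrt E=\frac32\sqrt{\frac{L\Delta}T}+\sqrt E.$$
At least half the rounds have $\|\tilde g^t\|\le2\Gamma$. In those rounds, $\|\nabla f(\theta^t)\|^2\le8\Gamma^2+2\|e^t\|^2$. Consequently,
$$\mathbb E\|\nabla f(\hat\theta)\|^2\le\mathbb E[8\Gamma^2+4E]\le\frac{36L\Delta}T+20\,\mathbb E[E].\tag{11}$$

*Case (a).* Here $\kappa^2=L\Delta/T$. Substituting (9) into (11) proves the bound for every $T$. Set $T_*=n\sqrt{L\Delta}/\|s\|_1$.

*Case (b).* Theorem 1 gives $\mathbb E[E]\lesssim T\|s\|_1^2/n^2+\sqrt T\|s\|_{4/3}^2/n$. Set
$$T_*=\min\Big\{n\sqrt{L\Delta}/\|s\|_1,\ \big(nL\Delta/\|s\|_{4/3}^2\big)^{2/3}\Big\}.$$

*Case (c).* Take $b=4r$. All scaled points lie within $1/4$ of their mean, so $K=0$ and $a^t=m^t$. Choose
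$$v_i=\frac{\alpha^2}2\Big(\frac{r_i}{\|r\|_1}+\frac{r_i^{2/3}}{\sum_jr_j^{2/3}}\Big),\qquad\lambda_i=\min\{1,\omega/v_i\},\qquad\omega=\frac{\kappa\alpha^2}{\|r\|_{2/3}}.$$
Then $\sum_ir_i^2/v_i\le2\|r\|_1^2/\alpha^2$ and $\sum_ir_i^2/v_i^2\le4\|r\|_{2/3}^2/\alpha^4$. Hence
$$\mathcal C\le\big(32\|r\|_1^2+65T\kappa\|r\|_{2/3}\big)/\alpha^2.$$
Since $T\kappa=\sqrt{L\Delta T}$, Lemma 2 permits
$$\mathbb E[E]=\alpha^2\lesssim\big(\|r\|_1^2+\sqrt{L\Delta T}\,\|r\|_{2/3}\big)/n^2.$$
Set $T_*=(n^2\sqrt{L\Delta}/\|r\|_{2/3})^{2/3}$.

In all three cases, the terms of the bound that increase with $T$ are $O(L\Delta/T_*)$ for $T\le T_*$. If $T_*\ge1$, taking $T=\lfloor T_*\rfloor\ge T_*/2$ gives the stated results. If $T_*<1$, take no steps and return $\theta^0$. Smoothness then gives $\|\nabla f(\theta^0)\|^2\le2L\Delta\le2L\Delta/T_*$, which again suffices. $\square$

## Appendix B: Stability and privacy

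*Proof of Lemma 1.* The Jacobian $J$ of $\Psi$ is the identity on the unit ball. For $x=\varrho e$ with $\varrho\ge1$ and $\|e\|=1$,
$$J(x)=\Big(\frac2\varrho-\frac1{\varrho^2}\Big)\mathrm{Id}-\Big(\frac2\varrho-\frac2{\varrho^2}\Big)ee^\top.$$
It is continuous, with eigenvalues in $(0,1]$. Thus $\Psi$ is monotone and $1$-Lipschitz. It is the gradient of a strictly convex coercive function, so $\mu$ exists and is unique.

Differentiating the two coefficients and $ee^\top$ along a unit direction gives contributions of operator norm at most $1$, $2$ and $1$. Hence $J$ is $4$-Lipschitz. We also have
$$\|\Psi(x)\|<2,\qquad\|\Psi(x)-x\|\le(\|x\|-1)_+\le\|x\|^2/4.$$

Consider points with probability weights $w_k$, and suppose weight at least $4/5$ lies within $1/4$ of some point $c$. Call these points inliers, and write $F(z)=\sum_kw_k\Psi(x_k-z)$. If $\|z-c\|\le3/4$, every inlier is within distance $1$ of $z$. Therefore
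$$\sum_kw_kJ(x_k-z)\succeq\tfrac45\,\mathrm{Id}.\tag{12}$$
For $z=c+\frac34e$ with $\|e\|=1$, we have $\langle F(z),e\rangle<-\frac45\cdot\frac12+\frac15\cdot2=0$. By convexity, the root of $F$ lies within $3/4$ of $c$. In particular, (12) holds at the root, and every inlier is within distance $1$ of it.

*(i)* Markov's inequality leaves at most $16\tau^2N\le N/25$ points farther than $1/4$ from $m$. Take $c=m$ and uniform weights. Since $\|F(m)\|\le\tau^2/4$, inequality (12) gives $\|\mu(x)-m\|\le5\tau^2/16$.

*(ii)* For $u\in[0,1]$, put weight $u/N$ on $x_0$, weight $(1-u)/N$ on $x_1$, and weight $1/N$ on each other point. The inlier weight is at least $9/10-1/N\ge4/5$. The root $\mu_x(u)$ moves from $\mu(x)$ to $\mu(x')$. By the implicit function theorem,
$$\frac{d\mu_x}{du}=\frac1NA_x^{-1}P_x,$$
where
$$A_x=\sum_kw_kJ(x_k-\mu_x),\qquad P_x=\Psi(x_0-\mu_x)-\Psi(x_1-\mu_x).$$
We have $\|A_x^{-1}\|\le5/4$ and $\|P_x\|\le4$. Integrating proves (ii).

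*(iii)* Fix $u$. Let $d_k=\|x_k-y_k\|$, $\bar d=\sum_kw_kd_k$ and $h=\mu_x(u)-\mu_y(u)$. Subtracting the two root equations gives
$$0=\sum_kw_k\big\langle\Psi(x_k-\mu_x)-\Psi(y_k-\mu_y),\,h\big\rangle.$$
Each inner product is at most $d_k\|h\|$, by monotonicity and the Lipschitz bound. If $k$ is an inlier for both configurations, $\Psi$ acts as the identity and the inner product is at most $d_k\|h\|-\|h\|^2$. Such indices have weight at least $3/5$. Hence $\|h\|\le\frac53\bar d$.

It follows that
$$\|P_x-P_y\|\le d_0+d_1+\tfrac{10}3\bar d,\qquad\|A_x-A_y\|\le\tfrac{32}3\bar d.$$
Using $A_x^{-1}-A_y^{-1}=A_x^{-1}(A_y-A_x)A_y^{-1}$, we get
$$\|A_x^{-1}P_x-A_y^{-1}P_y\|\le\tfrac54\|P_x-P_y\|+\tfrac{25}4\|A_x-A_y\|\le\tfrac54(d_0+d_1)+71\bar d.$$
Integrate over $u$. The resulting coefficients of the $d_k$ are nonnegative, depend only on $N$, and sum to less than $75$. $\square$

*Proof of Lemma 2.* Fix adjacent $D,D'$. A transcript $z=(\tilde g^0,\dots,\tilde g^{T-1})$ determines all user vectors under either dataset. It therefore determines the centers and the test statistics $K_D(z)$ and $K_{D'}(z)$.

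Call round $t$ *good* if, under $D$, every block has $\operatorname{out}\le N/10$ in all rounds up to $t$. This depends only on $\tilde g^0,\dots,\tilde g^{t-1}$. Let $\zeta^t=a^t(D')-a^t(D)$. In a good round, Lemma 1 gives
$$\|\zeta_I^t\|\le\frac{5\|b_I\|}N,\qquad\|\zeta^t-\zeta^{t-1}\|\le\frac{75\kappa}N\quad(t\ge1).\tag{13}$$
For the second inequality, apply part (iii) to each block, where the scale $\|b_I\|$ cancels. Then combine the blocks by Minkowski's inequality and use (D). This is valid because $\pi$ is the same for all blocks.

Let $P$ and $P'$ be the transcript laws under $D$ and $D'$. Define a third law $Q$ that follows the conditional law of $P'$ in good rounds and that of $P$ in other rounds. Then $Q$ and $P'$ have the same density on $\mathcal G=\{z:K_D(z)\le N/10\}$.

For $t\ge1$, the conditional law of $\tilde g^t$ is Gaussian, with mean $a^t+(1-\lambda)(\tilde g^{t-1}-a^{t-1})$ and coordinate variances $v_i\lambda_i(2-\lambda_i)\ge v_i\lambda_i$. In a good round, its means under $Q$ and $P$ differ by
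$$\lambda\zeta^t+(1-\lambda)(\zeta^t-\zeta^{t-1}).$$
In round $0$, if it is good, the difference is $\zeta^0$ and the variances are $v_i$. In rounds that are not good, the difference is zero.

Let $u^t$ be this difference divided coordinate-wise by the conditional standard deviations. By (13), every transcript satisfies
$$\sum_t\|u^t\|^2\le\frac1{N^2}\Big[25\sum_i\frac{b_i^2}{v_i}+50T\sum_i\frac{\lambda_ib_i^2}{v_i}+2\cdot75^2\max_{i:\lambda_i<1}\frac{T\kappa^2}{\lambda_iv_i}\Big]\le\frac{2\cdot75^2\,\mathcal C}{N^2}\le2\rho,$$
where $\rho=\epsilon^2/(32\log(4/\delta))$.

Under $P$,
$$\log\frac{dP}{dQ}=\sum_t\Big(\tfrac12\|u^t\|^2-\langle u^t,\xi^t\rangle\Big).$$
Each $u^t$ is determined by the past, so the martingale part is sub-Gaussian with variance proxy $2\rho$. Except with probability $\delta/4$, the log ratio is therefore at most $\rho+2\sqrt{\rho\log(4/\delta)}\le\epsilon/2$. Thus every function $H$ with values in $[0,1]$ satisfies
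$$\mathbb E_PH\le e^{\epsilon/2}\,\mathbb E_QH+\delta/4.\tag{14}$$

Fix an output set $O$. Let $H_D(z)$ be the probability that the published output lies in $O$, given dataset $D$ and transcript $z$. Outside $\mathcal G$, the test fails surely, so $H_D$ is constant there. Hence $\mathbb E_QH_D=\mathbb E_{P'}H_D$.

For every $z$, we have $|K_D(z)-K_{D'}(z)|\le1$. Shifting $Y$ by at most $1$ changes its density by a factor of at most $e^{\epsilon/2}$, except on an end interval of mass at most
$$\frac{e^{\epsilon/2}-1}{2(e^{0.015N\epsilon}-1)}\le\frac\delta4.$$
So $H_D\le e^{\epsilon/2}H_{D'}+\delta/4$. Combining this with (14) gives
$$\mathbb E_PH_D\le e^\epsilon\,\mathbb E_{P'}H_{D'}+(1+e^{1/2})\delta/4\le e^\epsilon\,\mathbb E_{P'}H_{D'}+\delta.\qquad\square$$

## Appendix C: Lower bounds

We first prove the form of the fingerprinting bound [22, 23] that we need. For an integer $1\le q\le(N\epsilon)^2$, let $\nu(q)=\max\{1,\lfloor\sqrt q/(40\epsilon)\rfloor\}$. Then $\sqrt q/(80\epsilon)\le\nu(q)\le N$.

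**Lemma 3.** *Let $\delta\le1/(8N)$ and $\nu=\nu(q)$. Draw $p$ uniformly from $[-1,1]^q$. Given $p$, draw $y_1,\dots,y_\nu\in\{\pm1\}^q$ with independent entries and mean $p$. Every $(\epsilon,\delta)$-private estimator $F$ of their average $\bar y$ satisfies $\mathbb E\|F-\bar y\|^2\ge q/5$.*

*Proof.* We may assume $F\in[-1,1]^q$. If $\nu=1$, the entries are independent uniform signs. Privacy forces each sign to be guessed wrongly with probability at least $(1-\delta)/(1+e^\epsilon)\ge1/5$, which proves the claim.

Let $\nu\ge2$. Differentiating the likelihood gives
$$\mathbb E\Big[F_i\sum_k(y_{k,i}-p_i)\,\Big|\,p\Big]=(1-p_i^2)\,\partial_i\mathbb E[F_i\mid p].$$
Integrate by parts in $p_i$ and use $\mathbb E[p\mid y]=\nu\bar y/(\nu+2)$. This yields
$$\sum_k\mathbb E\langle F,y_k-p\rangle=2\,\mathbb E\langle F,p\rangle=\frac{2\nu}{\nu+2}\,\mathbb E\langle F,\bar y\rangle.\tag{15}$$

Let $F'$ be the output when $y_k$ is replaced by a fresh copy. Then $\langle F',y_k-p\rangle$ has mean zero and second moment at most $q$. Both it and $\langle F,y_k-p\rangle$ are bounded by $2q$ in absolute value. Applying privacy to their positive and negative parts gives
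$$\mathbb E\langle F,y_k-p\rangle\le\sinh(\epsilon)\sqrt q+4q\delta\le2\epsilon\sqrt q,$$
since $\delta\le\epsilon/(8\sqrt q)$.

By (15), $2\,\mathbb E\langle F,\bar y\rangle\le2(\nu+2)\epsilon\sqrt q\le q/10$. Since $\mathbb E\|\bar y\|^2\ge q/3$, the error is at least $q/3-q/10\ge q/5$. $\square$

*Proof of Theorem 3(a).* Let $d'=\min\{d,\lfloor(N\epsilon)^2\rfloor\}$. Form coordinate groups $G_0=\{1\}$ and $G_l=\{2^{l-1}+1,\dots,2^l\}$ for $l\ge1$ with $2^l\le d'$. Write $q_l=|G_l|$ and $\nu_l=\nu(q_l)$.

Independently for each group, give the first $\nu_l$ users the sign vectors of Lemma 3 multiplied by $s_{2^l}\sqrt{N/\nu_l}$. Set all other entries of the $x_k$ to zero. Coordinate $i$ has empirical second moment at most $s_i^2$, so (V) holds for any partition into blocks. Moreover,
$$\|\bar x\|^2\le B:=\sum_l\frac{q_l\,s_{2^l}^2\,\nu_l}N.$$

We have $\nabla f(\hat\theta)=L\hat\theta-\bar x$. Apply Lemma 3 to each group, treating the other groups as internal randomness. Summing gives $\mathbb E\|\nabla f(\hat\theta)\|^2\ge B/5$.

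Since $s$ is nonincreasing and $2^l\le2q_l$,
$$\sum_{i\le d'}\sqrt i\,s_i^2\le\sum_l2^l\,2^{(l+1)/2}s_{2^l}^2\le4\sum_lq_l^{3/2}s_{2^l}^2\le320N\epsilon B.$$
Finally, $f(0)-\inf f=\|\bar x\|^2/(2L)$. If $B>2L\Delta$, scale all the data down until $B=2L\Delta$. The claimed bound holds on average over these datasets, and hence for one of them. $\square$

*Proof of Theorem 3(b).* Set
$$R=\lfloor R_*\rfloor,\qquad\nu=\nu(jR),\qquad\ell=\lfloor T/R\rfloor\ge\frac T{2R},\qquad A=\frac{s_j}{36}\sqrt{\frac N\nu}.$$
Split the first $R\ell$ rounds into $R$ periods of length $\ell$. For $h=1,\dots,\ell$, let $\phi(h)=\min\{h,\ell+1-h\}/\ell$. Then $\phi\le1$ and $\sum_h\phi(h)\ge\ell/4$, so $\sum_h\phi(h)^2\ge\ell/16$.

Draw the signs of Lemma 3 with $q=jR$, and split each $y_k$ into $R$ pieces of length $j$. In round $h$ of a period, user $k\le\nu$ holds $A\phi(h)$ times the corresponding piece, placed in the first $j$ coordinates. All other entries are zero.

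Condition (V) holds because $A^2\nu/N\le s_j^2$. Condition (D) holds because consecutive vectors differ by at most
$$\frac{2A\sqrt j}\ell\le\frac{4\sqrt{80}}{36}\cdot\frac{s_j\,j^{1/4}\sqrt{N\epsilon}\,R^{3/4}}T\le\kappa.$$

Within each period, project the output orthogonally onto the time profile $\phi$ and rescale. This gives a private estimator of $\bar y$. By Lemma 3,
$$\frac1T\sum_t\mathbb E\|\tilde g^t-m^t\|^2\ge\frac1T\Big(\frac{A\nu}N\Big)^2\frac\ell{16}\cdot\frac{jR}5\gtrsim\frac{js_j^2\sqrt{jR}}{N\epsilon}.$$
Substituting $R\ge R_*/2$ completes the proof. $\square$
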